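# On the stochastic maximum principle for fractional Brownian motion: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biagini, Hu, Øksendal and Sulem stated a sufficient maximum principle for Wick–Itô systems

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB^{(H)}(t),\qquad H\in(\tfrac12,1)^m .$$

We show that the statement is false: in a linear-quadratic problem, all its hypotheses hold at a control that is not optimal. It becomes true when the side condition $\Delta_4\le0$ is replaced by the requirement that an explicit expectation $\Gamma(u)$ exists and is nonpositive. The proof needs only concavity, the ordinary product rule and the fact that the integral has mean zero. Under Malliavin differentiability and square integrability assumptions, we also prove a version with different adjoint processes and no side condition.

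*AMS subject classifications.* Primary 93E20; Secondary 60G22, 60H05, 60H07.

*Key words and phrases:* Sufficient maximum principle, fractional Brownian motion, Wick–Itô integral, counterexample.

## 1 Introduction

Fix $T>0$ and $H=(H_1,\dots,H_m)\in(\frac12,1)^m$. Let $B=B^{(H)}$ be a centered continuous Gaussian process in $\mathbb R^m$ with independent components and

$$\mathbb E[B_k(s)B_k(t)]=\tfrac12\big(s^{2H_k}+t^{2H_k}-|t-s|^{2H_k}\big).\tag{1.1}$$

Theorem 5.1 of [BHØS] asserts that, for a system driven by $B$, a control is optimal if it maximizes a concave Hamiltonian and satisfies an integrability condition and a side condition $\Delta_4\le0$. The argument given there rests on a fractional Itô formula, an isometry and an integration by parts formula. Product formulas are also the tool in the later sufficient principles for mean-field systems in [ADH] and [DWS], which we do not assess here. For pathwise integrals, see [HHS] for necessary conditions and [HHL] for dynamic programming.

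Our aim is a simple proof of this maximum principle. **The theorem cannot be proved as stated, because it is false** (Theorem 3.1). We prove the following in its place.

- Theorem 4.2 keeps the control problem, the Hamiltonian, the adjoint equation, and the concavity and maximum conditions of [BHØS]. It replaces their other two conditions by the single requirement that $\Gamma(u)$, given in (4.4), is defined and nonpositive for all admissible $u$. Its proof uses no Itô formula, isometry or Malliavin derivative.
- For unconstrained linear-quadratic problems with finite value, the sign condition on $\Gamma$ is also necessary (Proposition 4.5).
- Theorem 5.1 needs no side condition. Its adjoint processes are conditional expectations of Malliavin differentiable quantities, and the competing controls must satisfy a square integrability condition.

Section 6 recovers the hedging application of [BHØS] for square integrable strategies, assuming that the integral equation found there has a solution.

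The concavity step below is Mangasarian's classical argument [M]; see also [YZ]. The phenomenon behind the counterexample is known from the fractional regulator problem, whose optimal control involves a prediction of the future noise [KLV], [DP]. We have not seen its conflict with [BHØS] recorded. The method of Section 5, Malliavin duality followed by conditioning, comes from [MØZ], [HHS] and [AØ], and we claim no novelty for it. All references to [BHØS] are to the version dated March 23, 2012.

## 2 Preliminaries

Let $\mu$ be the underlying probability and $(\mathcal F_t)$ the completed filtration generated by $B$. We write $L^2$ for $L^2([0,T]\times\Omega)$. For $n\times m$ matrices put $v:w=\sum_{i,k}v_{ik}w_{ik}$. For a matrix-valued function $v$ put

$$(\Phi v)_{ik}(t)=\int_0^Tv_{ik}(s)\phi_k(s,t)\,ds,\qquad \phi_k(s,t)=H_k(2H_k-1)|s-t|^{2H_k-2}.\tag{2.1}$$

Since $\sup_t\int_0^T\phi_k(s,t)\,ds<\infty$, the positive operator $\Phi$ is bounded on $L^2[0,T]$.

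Stochastic integrals are Wick–Itô, or divergence, integrals; see [DHP] and [N, Sections 1.3 and 5.2]. Let $\mathcal L$ be the linear space of allowed integrands. An equation containing $v\,dB$ includes the requirement that the rows of $v$ belong to $\mathcal L$. The integral is linear, takes values in $L^2(\mu)$, is the Wiener integral when $v$ is deterministic, and satisfies

$$\mathbb E\int_0^t v\,dB=0 .\tag{2.2}$$

In [BHØS], $\mathcal L$ is a space denoted $\mathcal L^{1,2}_\phi$. One may also take all $v$ such that $v\chi_{[0,t]}$ is in the domain of the divergence for every $t$. Theorems 3.1 and 4.2 hold with either choice.

The rest of this section is not needed for the proof of Theorem 4.2. Let $\mathbb D^{1,2}$ be the domain of the Malliavin derivative $D$. For smooth $\mathbb R^n$-valued $F$ put $D^\phi F=\Phi DF$, an $n\times m$ matrix with entries $D^\phi_{k,s}F_i$. The inequality $\|\Phi a\|^2\le\|\Phi\|\langle a,\Phi a\rangle$ extends $D^\phi$ to $\mathbb D^{1,2}$, with

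$$\mathbb E\int_0^T|D_s^\phi F|^2ds\le C\|F\|_{1,2}^2 .\tag{2.3}$$

The defining property of the divergence is the duality

$$\mathbb E\Big[F\cdot\int_0^tv\,dB\Big]=\mathbb E\int_0^t v(s):D_s^\phi F\,ds,\tag{2.4}$$

which we use for $F\in\mathbb D^{1,2}$ and $v\in L^2$ with rows in $\mathcal L$. If $F=\int_0^Ta\,dB$ with deterministic $a\in L^2[0,T]$, then $D^\phi F=\Phi a$.

## 3 The control problem and a counterexample

Let $U\subset\mathbb R^l$ be closed and convex. Let $b,\sigma,f$ be $C^1$ functions on $[0,T]\times\mathbb R^n\times U$ with values in $\mathbb R^n$, $\mathbb R^{n\times m}$ and $\mathbb R$. Let $g:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^d$ be $C^1$. The state equation and the reward are

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t),\qquad X(0)=x_0,\tag{3.1}$$

$$J(u)=\mathbb E\Big[\int_0^Tf(t,X(t),u(t))\,dt+g(X(T))\Big].\tag{3.2}$$

An adapted pair $(u,X)$ is *admissible*, written $u\in\mathcal A$, if $u$ takes values in $U$, (3.1) holds on $[0,T]$, the variables $\int_0^T|f|\,dt$, $g^-(X(T))$ and $G(X(T))$ are integrable, and $\mathbb E\,G(X(T))=0$. It is *optimal* if it maximizes $J$ over $\mathcal A$.

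Fix an admissible pair $(\hat u,\hat X)$ and $\lambda\in\mathbb R^d_+$, and put $g_\lambda=g+\lambda\cdot G$. Given processes $\hat p(t)\in\mathbb R^n$ and $\hat r(t)\in\mathbb R^{n\times m}$, define

$$\mathcal H(t,x,v)=f(t,x,v)+b(t,x,v)\cdot\hat p(t)+\sigma(t,x,v):\hat r(t),\tag{3.3}$$

$$h(t)=\nabla_x\mathcal H(t,\hat X(t),\hat u(t)),\qquad \xi=\nabla g_\lambda(\hat X(T)).\tag{3.4}$$

The Hamiltonian and adjoint equation of [BHØS] correspond to adapted processes $\hat p,\hat q$ with

$$\hat r=\Phi\hat q,\qquad d\hat p(t)=-h(t)\,dt+\hat q(t)\,dB(t),\qquad \hat p(T)=\xi .\tag{3.5}$$

For any other admissible pair $(u,X)$ we write

$$Y=X-\hat X,\qquad \beta=b(\cdot,X,u)-b(\cdot,\hat X,\hat u),\qquad \gamma=\sigma(\cdot,X,u)-\sigma(\cdot,\hat X,\hat u).\tag{3.6}$$

The hypotheses (5.8)–(5.11) of [BHØS] are, in order:

$$X^{\mathsf T}\hat q\in\mathcal L\ \text{ and }\ \hat p^{\mathsf T}\sigma(\cdot,X,u)\in\mathcal L\quad\text{for all }u\in\mathcal A;\tag{3.7}$$

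$$\mathcal H(t,\cdot,\cdot),\ g\text{ and the components of }G\text{ are concave};\tag{3.8}$$

$$\mathcal H(t,\hat X(t),\hat u(t))=\max_{v\in U}\mathcal H(t,\hat X(t),v);\tag{3.9}$$

$$\Delta_4:=\mathbb E\sum_{i,j,k}\Big(\int_0^TD^\phi_{j,t}\gamma_{ik}(t)\,dt\Big)\Big(\int_0^TD^\phi_{k,t}\hat q_{ij}(t)\,dt\Big)\le0\quad\text{for all }u\in\mathcal A.\tag{3.10}$$

Theorem 5.1 of [BHØS] claims that (3.5) and (3.7)–(3.10) imply the optimality of $\hat u$. Corollary 5.2 there claims in particular that (3.10) can be dropped when $\hat q$ is deterministic. Both claims fail. In our positive results, (3.8) and (3.9) are needed only for almost every $(t,\omega)$.

**Theorem 3.1 (A counterexample)** *Let $m=1$ and $H\in(\frac12,1)$. There is a problem with $n=2$, $U=\mathbb R$ and $G=0$, and a control $\hat u\in\mathcal A$, such that (3.5) and (3.7)–(3.10) hold with constant $\hat q$, but $\hat u$ is not optimal.*

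**Proof** Take $T=1$, $X(0)=0$ and

$$dX_1=u\,dt+(2-t)\,dB,\qquad dX_2=X_1\,dB,\qquad J(u)=-\tfrac12\,\mathbb E\Big[\int_0^1u^2dt+X_1(1)^2\Big].\tag{3.11}$$

Let $u_\varepsilon=-(1+\varepsilon)B$. Since $\int_0^t(2-s)\,dB(s)=(2-t)B(t)+\int_0^tB\,ds$, the corresponding first coordinate is

$$X_1(t)=(2-t)B(t)-\varepsilon\int_0^tB(s)\,ds .$$

This Gaussian process has bounded variance and a bounded deterministic Malliavin derivative, so it belongs to $\mathcal L$. Hence $X_2$ exists and $u_\varepsilon\in\mathcal A$. Put

$$\hat u=u_0=-B,\qquad \hat p=(-B,0)^{\mathsf T},\qquad \hat q=(-1,0)^{\mathsf T}.$$

Then

$$\mathcal H(t,x,v)=-\tfrac12v^2-vB(t)-(2-t)\int_0^1\phi(s,t)\,ds .$$

This function is concave, independent of $x$, and maximal at $v=\hat u(t)$. So (3.8) and (3.9) hold, and $h=0$. Moreover $d\hat p=\hat q\,dB$ and $\hat p(1)=(-\hat X_1(1),0)^{\mathsf T}=\xi$, which is (3.5). As $\hat q$ is constant, $\Delta_4=0$.

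For every $u\in\mathcal A$ we have $\hat p^{\mathsf T}\sigma=-(2-t)B(t)\in\mathcal L$. Also $X^{\mathsf T}\hat q=-X_1\in\mathcal L$, because $X_1$ is the integrand in the equation for $X_2$. Thus (3.7) holds.

Finally let $I=\int_0^1B\,dt$. By (1.1),

$$\mathbb E\int_0^1B^2dt=\frac1{2H+1},\qquad \mathbb E[B(1)I]=\frac12,\qquad \mathbb E[I^2]=\frac1{2H+2}.$$

Under $u_\varepsilon$ we have $X_1(1)=B(1)-\varepsilon I$. Therefore

$$J(u_\varepsilon)-J(\hat u)=\varepsilon\Big(\frac12-\frac1{2H+1}\Big)-\frac{\varepsilon^2}2\Big(\frac1{2H+1}+\frac1{2H+2}\Big).\tag{3.12}$$

Since $H>\frac12$, this is positive for small $\varepsilon>0$. For $H=\frac34$ and $\varepsilon=\frac14$ it equals $\frac1{280}$. $\square$

**Remark 3.2** The coordinate $X_2$ serves only to make (3.7) hold for literally every admissible control. The failure itself occurs in the scalar problem for $X_1$.

It comes from the integration by parts formula [BHØS, Corollary 2.5]. Applied to $\int_0^tB\,ds$ and $B(t)$, that formula gives $\mathbb E[B(1)I]=1/(2H+1)$, whereas the value is $\frac12$. It omits the correlation between the drift of one process and the *future* noise of the other.

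## 4 A corrected maximum principle

Put

$$V(u)=\int_0^Tf(t,X,u)\,dt+g_\lambda(X(T)).$$

The terminal constraint gives $\mathbb E\,V(u)=J(u)\in(-\infty,\infty]$ for $u\in\mathcal A$.

**Lemma 4.1** *Let $\hat p,\hat r$ be any processes for which (3.8) and (3.9) hold. Then, for $u\in\mathcal A$,*

$$f(t,X,u)-f(t,\hat X,\hat u)\le h\cdot Y-\hat p\cdot\beta-\hat r:\gamma,\tag{4.1}$$

$$g_\lambda(X(T))-g_\lambda(\hat X(T))\le\xi\cdot Y(T).\tag{4.2}$$

**Proof** By (3.9) and the convexity of $U$, we have $\nabla_v\mathcal H(t,\hat X,\hat u)\cdot(u-\hat u)\le0$. Concavity then gives $\mathcal H(t,X,u)-\mathcal H(t,\hat X,\hat u)\le h\cdot Y$, which is (4.1). Inequality (4.2) is the tangent inequality for the concave function $g_\lambda$. $\square$

Now suppose that (3.5) holds. Let $M(t)=\int_0^t\gamma\,dB$ and $N(t)=\int_0^t\hat q\,dB$, in the versions for which

$$Y(t)=\int_0^t\beta\,ds+M(t),\qquad \hat p(t)=\hat p(0)-\int_0^th\,ds+N(t)\tag{4.3}$$

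for all $t$. Define $\Gamma(u)=\mathbb E\,Z$, where

$$Z=M(T)\cdot N(T)+\int_0^T\Big\{\beta(t)\cdot\big(N(T)-N(t)\big)-h(t)\cdot\big(M(T)-M(t)\big)-\gamma(t):\Phi\hat q(t)\Big\}dt.\tag{4.4}$$

We say that $\Gamma(u)$ is *defined* if the time integral converges absolutely a.s. and $Z$ is integrable. It suffices, for example, that $\beta,\gamma,h,\hat q,M,N\in L^2$.

**Theorem 4.2 (The corrected maximum principle)** *Let $\hat u\in\mathcal A$ and $\lambda\in\mathbb R^d_+$. Suppose that $(\hat p,\hat q)$ solves (3.5) and that (3.8) and (3.9) hold. Then*

$$J(u)\le J(\hat u)+\Gamma(u)\tag{4.5}$$

*for every $u\in\mathcal A$ for which $\Gamma(u)$ is defined. In particular, $(\hat u,\hat X)$ is optimal if $\Gamma(u)$ is defined and nonpositive for all $u\in\mathcal A$.*

**Proof** Add to each process its own future noise:

$$\bar Y(t)=Y(t)+M(T)-M(t),\qquad \bar p(t)=\hat p(t)+N(T)-N(t).$$

By (4.3), the paths of $\bar Y$ and $\bar p$ are absolutely continuous, with derivatives $\beta$ and $-h$. The ordinary product rule and (4.1) give, for a.e. $t$,

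$$f(t,X,u)-f(t,\hat X,\hat u)+\frac d{dt}(\bar p\cdot\bar Y)\le\beta\cdot(\bar p-\hat p)-h\cdot(\bar Y-Y)-\gamma:\Phi\hat q .$$

The right side is the integrand in (4.4). The product $\bar p\cdot\bar Y$ equals $(\hat p(0)+N(T))\cdot M(T)$ at time $0$ and $\xi\cdot Y(T)$ at time $T$. Integrating over $[0,T]$ and using (4.2), we obtain

$$V(u)\le V(\hat u)+\hat p(0)\cdot M(T)+Z\qquad\text{a.s.}\tag{4.6}$$

The vector $\hat p(0)$ is $\mathcal F_0$-measurable, hence constant, and $\mathbb E\,M(T)=0$ by (2.2). Taking expectations proves (4.5). $\square$

**Remark 4.3** This remark compares $\Gamma$ with $\Delta_4$ and is not used in any proof. Suppose that $\beta,\gamma,h,\hat q\in L^2([0,T];\mathbb D^{1,2})$, and write $\Gamma=\Gamma_1+\Gamma_2$ with

$$\Gamma_1=\mathbb E\Big[M(T)\cdot N(T)-\int_0^T\gamma:\Phi\hat q\,dt\Big].$$

The covariance formula for divergences [N, Proposition 1.3.1] and (2.4) give

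$$\Gamma_1=\mathbb E\sum_{i,j,k}\int_0^T\!\!\int_0^TD^\phi_{j,s}\gamma_{ik}(t)\,D^\phi_{k,t}\hat q_{ij}(s)\,ds\,dt,$$

$$\Gamma_2=\mathbb E\int_0^T\!\!\int_t^T\big\{\hat q(s):D^\phi_s\beta(t)-\gamma(s):D^\phi_sh(t)\big\}\,ds\,dt .$$

The term $\Gamma_2$ is missing from [BHØS]. The term $\Gamma_1$ is the quantity that [BHØS, (2.13)] equates with $\Delta_4$, but the time arguments there are not crossed, and this changes the value. For instance, take $n=m=1$ and $\gamma=\hat q=B$, and let $H\downarrow\frac12$. Then $D^\phi_sB(t)\to\chi_{\{s<t\}}$ boundedly off the diagonal, so $\Gamma_1\to0$, while $\Delta_4=T^{4H}/4\to T^2/4$.

**Corollary 4.4** *In the setting of Theorem 4.2, suppose that $h=0$ and that $\hat q\in L^2[0,T]$ is deterministic. If $u\in\mathcal A$ and $\beta,\gamma\in L^2$, then $\Gamma(u)$ is defined and*

$$\Gamma(u)=\mathbb E\int_0^T\beta(t)\cdot\big(N(T)-N(t)\big)\,dt .\tag{4.7}$$

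*If in addition $b$ does not depend on $(x,v)$, then $J(u)\le J(\hat u)$.*

**Proof** The Wiener integrals $N(t)$ have bounded variance, so every term of (4.4) is integrable. By (2.4) with $F=N(T)$, the first and last terms cancel in expectation. This gives (4.7). If $b$ does not depend on $(x,v)$, then $\beta=0$ and (4.5) applies. $\square$

For the counterexample, (4.7) gives $\Gamma(u_\varepsilon)=\varepsilon(\frac12-\frac1{2H+1})$, which is exactly the linear term of (3.12). The next result shows that, for linear-quadratic problems, the sign condition cannot be weakened.

**Proposition 4.5** *In the setting of Theorem 4.2, let $U=\mathbb R^l$ and $G=0$. Suppose that $b$ and $\sigma$ are affine in $(x,v)$, and that $f(t,\cdot,\cdot)$ and $g$ are polynomials of degree at most two. If $\hat u$ is optimal and $J(\hat u)<\infty$, then $\Gamma(u)\le0$ for every $u\in\mathcal A$ for which $\Gamma(u)$ is defined.*

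**Proof** Here $\nabla_v\mathcal H(t,\hat X,\hat u)=0$. So (4.1) and (4.2) become equalities once we subtract nonnegative quadratic forms $Q_f(t)$ in $(Y(t),u(t)-\hat u(t))$ and $Q_g$ in $Y(T)$ from their right sides. With $Q=\int_0^TQ_f\,dt+Q_g$, inequality (4.6) becomes

$$V(u)=V(\hat u)+\hat p(0)\cdot M(T)+Z-Q .$$

All the other terms are integrable, so $Q$ is too.

For $0<\varepsilon<1$, the pair $(\hat u+\varepsilon(u-\hat u),\hat X+\varepsilon Y)$ solves (3.1). Along it, $f$ equals

$$(1-\varepsilon)f(t,\hat X,\hat u)+\varepsilon f(t,X,u)+\varepsilon(1-\varepsilon)Q_f(t),$$

and likewise for $g$. Hence this pair is admissible. Passing to it multiplies $M$ and $Z$ by $\varepsilon$, and $Q$ by $\varepsilon^2$. Optimality gives $\varepsilon\Gamma(u)-\varepsilon^2\mathbb E\,Q\le0$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. $\square$

## 5 A maximum principle without a side condition

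Like (3.10), the condition on $\Gamma$ has to be checked against every competing control. This can be avoided by changing the adjoint processes. Keep the definitions (3.3) and (3.4), and replace (3.5) by

$$P(t)=\xi+\int_t^Th(s)\,ds,\qquad \hat p(t)=\mathbb E[P(t)\mid\mathcal F_t],\qquad \hat r(t)=\mathbb E[D_t^\phi P(t)\mid\mathcal F_t].\tag{5.1}$$

Here $D_t^\phi P(t)=D_t^\phi\xi+\int_t^TD_t^\phi h(s)\,ds$, and the conditional expectations are the ordinary ones.

**Theorem 5.1** *Let $\hat u\in\mathcal A$ and $\lambda\in\mathbb R^d_+$. Suppose that $(\hat p,\hat r)$ solves (5.1), with $\xi\in\mathbb D^{1,2}$ and $h\in L^2([0,T];\mathbb D^{1,2})$, and that (3.8) and (3.9) hold. Then $J(u)\le J(\hat u)$ for every $u\in\mathcal A$ such that $\beta,\gamma,Y\in L^2$.*

**Proof** For $F\in\mathbb D^{1,2}$, the duality (2.4) gives

$$\mathbb E[F\cdot Y(t)]=\mathbb E\int_0^t\big\{F\cdot\beta(s)+D_s^\phi F:\gamma(s)\big\}\,ds .$$

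Apply this to $F=\xi$ at time $T$. Apply it also to $F=h(t)$ at time $t$, and integrate in $t$. By (2.3) we may use Fubini's theorem, and the sum of the two identities is

$$\mathbb E\Big[\xi\cdot Y(T)+\int_0^Th\cdot Y\,dt\Big]=\mathbb E\int_0^T\big\{P(s)\cdot\beta(s)+D_s^\phi P(s):\gamma(s)\big\}\,ds .$$

Since $\beta$ and $\gamma$ are adapted, the right side equals $\mathbb E\int_0^T\{\hat p\cdot\beta+\hat r:\gamma\}\,ds$. Now integrate (4.1), add (4.2) and take expectations. $\square$

**Example 5.2** We solve the scalar problem for $X_1$ in (3.11); compare [KLV] and [DP]. Let $R=\int_0^1(2-t)\,dB(t)$, and let $R_t=\mathbb E[R\mid\mathcal F_t]$, a Gaussian martingale with $R_0=0$. Put

$$u^*(t)=-\int_0^t\frac{dR_s}{2-s}.$$

Then

$$X_1^*(1)=R+\int_0^1u^*dt=\int_0^1\Big(1-\frac{1-s}{2-s}\Big)dR_s=-u^*(1).$$

So $\xi=u^*(1)$ lies in the first Wiener chaos, $h=0$, and (5.1) gives $\hat p=u^*$. This is the maximizer of $-\frac12v^2+v\hat p$. Every admissible $u$ is in $L^2$, and $\beta=u-u^*$, $\gamma=0$, $Y=\int_0^\cdot\beta\,ds$. By Theorem 5.1, $u^*$ is optimal.

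## 6 The minimal variance hedging problem

The application in [BHØS, Section 6] has no drift, and it survives the correction. Let $m=2$. One seeks an initial capital $z$ and a strategy $u$ that minimize

$$K(z,u)=\mathbb E\Big[\Big(B_1(T)-z-\int_0^Tu\,(dB_1+dB_2)\Big)^2\Big].$$

**Theorem 6.1** *Suppose that a deterministic function $\hat u\in L^2[0,T]$ satisfies*

$$\int_0^T\hat u(s)\big(\phi_1(s,t)+\phi_2(s,t)\big)\,ds=\int_0^T\phi_1(s,t)\,ds\qquad\text{for a.e. }t.\tag{6.1}$$

*Then $(0,\hat u)$ minimizes $K$ over all $z\in\mathbb R$ and all adapted $u\in L^2$ with $(u,u)\in\mathcal L$.*

**Proof** Let $dX=(u-1)\,dB_1+u\,dB_2$ with $X(0)=0$. By (2.2), $K(z,u)=z^2+\mathbb E[X(T)^2]$. So we take $z=0$ and consider the problem with $b=0$, $f=0$, $G=0$ and $g(x)=-x^2/2$.

The Hamiltonian does not depend on $x$, so $h=0$. The processes $\hat p=-\hat X$ and $\hat q=(1-\hat u,-\hat u)$ solve (3.5). By (6.1), the coefficient of $v$ in $\mathcal H$ vanishes. Hence (3.8) and (3.9) hold, and Corollary 4.4 applies. $\square$

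**Remark** If $H_1=H_2$, then $\hat u\equiv\frac12$ solves (6.1). We do not address the solvability of (6.1) when $H_1\ne H_2$.
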